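# A short regret analysis of Markovian bandits with non-observable states and constrained decision epochs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hira, Boone, Ayesta and Verloop proved that their algorithm UCB-NOM has regret $O(f(T)^2\log T)$ in Markovian bandits with hidden states and constrained decision epochs, where $f$ may diverge arbitrarily slowly. This paper gives a short proof of that theorem, for the same algorithm and under the same hypotheses. The proof examines one moment per arm, the start of its last episode, and needs no probabilistic tool beyond Hoeffding's lemma. It also makes the burn-in term linear instead of quadratic. The same estimate yields logarithmic and worst-case guarantees when the bias span is known. Lastly, a coupling gives the companion $\omega(\log T)$ lower bound without relative entropy.

## 1 Introduction

In a multi-armed bandit, a controller must find the best of several reward sources while using them. Hira, Boone, Ayesta and Verloop (2026), cited below as [HBAV], study a version with two complications: (1) each arm is driven by a hidden Markov chain, which may move while the arm is idle; and (2) the controller may change arms only after certain rewards. Their main theorem [HBAV, Theorem 6] says that an optimistic algorithm, UCB-NOM, has nearly logarithmic regret against the best single arm, with no prior knowledge of the chains.

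UCB-NOM plays in episodes, each of which doubles the pull count of one arm. Up to a factor of two and one waiting time, the final count of an arm is therefore at most its count at the start $s$ of its last episode. If the estimates are accurate at time $s$, then this count is small for a suboptimal arm. If they are not, the count is still at most $s$. So inaccurate estimates cost at most
$$\sum_t t\cdot\mathbf P(\text{the estimates are inaccurate at time }t).$$
With the nominal failure probability $\delta(t)$ of the algorithm, this series may diverge. After a burn-in, however, the failure probability is $O(\delta(t)^{p(t)})$ with $p(t)\ge2$ and $p(t)\to\infty$, so the series converges. The proof below consists of these steps.

### 1.1 Related work

**The original analysis.** The only earlier proof we know is in [HBAV, Appendix D]. It sorts the pulls of an arm into four classes and splits two of these again. It also uses an auxiliary accuracy parameter, an implicitly defined visit threshold, and a stopping time attached to that threshold. The worst-case bound has a separate five-term decomposition. One pathwise inequality, (7) below, replaces both decompositions. We use no result of [HBAV] without proving it.

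**Stochastic bandits.** The comparison of optimistic indices and the use of geometrically growing episodes come from UCB1 and UCB2 (Auer et al., 2002). Looking at the last round in which an arm is chosen is a textbook device, usually applied on a single good event for a known horizon (Slivkins, 2019, §1.3). Charging $t$ for a failure at time $t$ appears in the worst-case proof of [HBAV], under the stronger hypothesis $\sum_t t\,\delta(t)<\infty$. For independent rewards of unknown scale, Ashutosh et al. (2020) and Hadiji and Stoltz (2020) prove super-logarithmic lower bounds. The former also inflate UCB by a slowly diverging function.

**Concentration for Markov chains.** Glynn and Ormoneit (2002) derive a Hoeffding inequality from the Poisson equation. Moulos (2020) uses a related martingale to analyze UCB on rested arms. Our Lemma 2.1 is the decomposition behind [HBAV, Proposition 5], with the ordinary Hoeffding bound in place of a time-uniform one.

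### 1.2 Contributions and outline

The main theorem is restated as Theorem 3.3. Its complete proof consists of Lemma 2.1 and Sections 3.2 and 3.3. The rest of the paper treats companion results: the lower bound (Theorem 3.1) and the bounds for a known bias span (Theorems 4.1 and 4.2). Their proofs are in the appendices.

## 2 The learning problem

### 2.1 Hidden states and decision epochs

The set of arms $\mathcal A$ is finite, with $|\mathcal A|\ge2$. Arm $a$ has a hidden state $S_a(t)$ in a finite set. This state moves by a unichain kernel $P^1_a$ when the arm is pulled, and by an arbitrary kernel $P^0_a$ otherwise.

At time $t\ge1$, the controller chooses an arm $A(t)$ from its past choices and rewards. It receives $R(t+1)\in[0,1]$, whose law depends on the state of that arm. We write $r_a(x)$ for the mean reward of arm $a$ in state $x$, and $\mathcal F_t$ for the full history up to time $t$, including the states. In particular, $A(t)$ is $\mathcal F_t$-measurable.

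The *decision epochs* are time $1$ and the times $t$ at which $R(t)$ lies in a fixed set $U\subseteq[0,1]$. The arm can change only at these times. Let $w(t)\ge0$ be the wait from $t$ to the first decision epoch at or after $t$. It is assumed that, for every controller,
$$\mathbf E[w(t)\mid\mathcal F_t]\le C_\tau\qquad(t\ge1).\tag{1}$$
Let $\mathcal M$ be the class of all such instances, with $\mathcal A$ and $U$ fixed. The constant $C_\tau$ may depend on the instance.

### 2.2 Gains, biases and regret

Since $P_a^1$ is unichain, arm $a$ has a gain $g_a\in[0,1]$ and a bias $h_a$ that solve the Poisson equation
$$g_a+h_a=r_a+P^1_ah_a.$$
Put $g_*=\max_a g_a$ and $\Delta_a=g_*-g_a$. Let $\mathcal A^*$ be the set of arms with $\Delta_a=0$, and set
$$H=\max_a(\sup h_a-\inf h_a),\qquad D=\max\{1+H,\ C_\tau\}.$$
Our upper bounds use only (1), the Poisson equation and $H<\infty$. They therefore also cover countable state spaces with bounded biases.

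The regret $\mathrm{Reg}(T)$ is the largest value of $\mathbf E\sum_{t<T}R(t+1)$ among the policies that always pull the same arm, minus its value for the controller.

### 2.3 Switches and pseudo-regret

Let $N_a(t)$ be the number of pulls of $a$ at times $1,\dots,t-1$. These pulls form $\sigma_a(t)$ *runs*, that is, maximal blocks of consecutive times. Thus $\sigma_a(t)$ counts the switches to $a$.

We use Hoeffding's lemma (Hoeffding, 1963): if $X$ is centered and takes values in an interval of length $D$, then $\mathbf Ee^{\lambda X}\le e^{\lambda^2D^2/8}$ for every real $\lambda$.

**Lemma 2.1 (Rewards of one arm).** *For every controller, arm $a$ and time $t$, there is a centered random variable $Z_a(t)$ such that*
$$\Big|\sum_{i<t}\mathbf 1\{A(i)=a\}\big(R(i+1)-g_a\big)-Z_a(t)\Big|\le H\sigma_a(t)$$
*and, for all $n\ge1$ and $x>0$,*
$$\mathbf P\big(N_a(t)=n,\ |Z_a(t)|\ge x\big)\le2e^{-2x^2/(nD^2)}.$$

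*Proof.* Take
$$Z_a(t)=\sum_{i<t}\mathbf 1\{A(i)=a\}\Big(R(i+1)-g_a+h_a(S_a(i+1))-h_a(S_a(i))\Big).$$
The bias terms telescope on each run, which gives the first inequality.

Given $\mathcal F_i$, the $i$-th summand is centered by the Poisson equation. It lies in an interval of length $1+H\le D$, and it vanishes unless $A(i)=a$. By Hoeffding's lemma and successive conditioning,
$$\mathbf E\exp\big(\lambda Z_a(t)-\lambda^2D^2N_a(t)/8\big)\le1.$$
Markov's inequality with $\lambda=\pm4x/(nD^2)$ gives the second inequality. ∎

Take expectations in the lemma. Always pulling $a$ earns $(T-1)g_a$ up to an error $H$. An arbitrary controller earns $\sum_ag_a\mathbf EN_a(T)$ up to an error $H\sum_a\mathbf E\sigma_a(T)$. Hence
$$\Big|\mathrm{Reg}(T)-\sum_a\Delta_a\mathbf EN_a(T)\Big|\le H\Big(1+\sum_a\mathbf E\sigma_a(T)\Big).\tag{2}$$

## 3 Regret bounds without prior knowledge

### 3.1 The lower bound

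An algorithm is *consistent* if its regret is $o(T^\eta)$ for every $\eta>0$ and every instance in $\mathcal M$. It is *rarely switching* if there is a function $\psi(n)=o(n)$ such that, on every instance and for all $a$ and $T$, it leaves arm $a$ at most $\psi(N_a(T))$ times by time $T$.

**Theorem 3.1 (Lower bound; [HBAV, Theorem 4]).** *A consistent, rarely switching algorithm satisfies $\mathrm{Reg}(T)/\log T\to\infty$ on every instance that has $g_*<1$ and a unique optimal arm.*

The proof, in Appendix A, gives a suboptimal arm a small chance of jumping to a rewarding absorbing state. This construction is due to [HBAV]. We compare the two instances by computing the probability that no jump occurs.

### 3.2 The algorithm UCB-NOM

The algorithm takes a non-decreasing function $f:\mathbb R_+\to\mathbb R_+$ and a confidence function $\delta:\mathbb N\to(0,1]$. When $n=N_a(t)\ge1$, let $\hat g_a(t)$ be the average of the $n$ rewards received from $a$. The index of $a$ is
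$$\tilde g_a(t)=\hat g_a(t)+b_a(t),\qquad b_a(t)=\frac{f(t)}n\left(\sqrt{n\log\frac{1+n}{\delta(t)}}+\sigma_a(t)\right).$$

> **UCB-NOM** [HBAV, Algorithm 1]. At the start $s$ of an episode, choose an arm $a$ of largest index. Pull it $\max\{1,N_a(s)\}$ times; call these the *mandatory* pulls. Then keep pulling it until the current time is a decision epoch, and start the next episode.

The original pseudocode leaves the case $N_a(s)=0$ implicit. We allow any index in $[1,\infty]$ for an arm that has never been pulled. Ties may be broken by any rule.

**The number of episodes.** Let $K_a(t)$ count the episodes of $a$ that start before $t$. For $j\ge2$, the $j$-th one starts with at least $2^{j-2}$ pulls already made. Every run begins with a new episode. So, when $N_a(t)\ge1$,
$$\sigma_a(t)\le K_a(t)\le2+\log_2N_a(t)\le3\sqrt{N_a(t)}.\tag{3}$$
Define
$$L(T)=1+\max_{t\le T}\log\big(t/\delta(t)\big)\ \ge\ 1+\log T.$$
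Since $1+N_a(t)\le t$, inequality (3) gives
$$K_a(T)\le2L(T),\qquad b_a(t)\le4f(T)\sqrt{\frac{L(T)}{N_a(t)}}\quad\text{if }t\le T\text{ and }N_a(t)\ge1.\tag{4}$$

**The error of the estimator.** Call arm $a$ *misestimated* at time $t$ if $N_a(t)\ge1$ and $|\hat g_a(t)-g_a|>b_a(t)$. Put $p(t)=2f(t)^2/D^2$.

**Proposition 3.2 (Probability of misestimation).** *If $f(t)\ge D$, each arm is misestimated at time $t$ with probability at most $2\delta(t)^{p(t)}$.*

*Proof.* Suppose that $a$ is misestimated and $N_a(t)=n$. Since $f(t)\ge H$, the first part of Lemma 2.1 forces
$$|Z_a(t)|>f(t)\sqrt{n\log\big((1+n)/\delta(t)\big)}.$$
By the second part and $p(t)\ge2$, the total probability is at most
$$\sum_{n\ge1}2\Big(\frac{\delta(t)}{1+n}\Big)^{p(t)}\le2\delta(t)^{p(t)}.\qquad∎$$

### 3.3 The nearly logarithmic upper bound

Let $\beta_f=1+\sup\{t\ge1:f(t)\le D\}$, with $\sup\emptyset=0$.

**Theorem 3.3 (Upper bound).** *Let $f$ be non-decreasing with $f(t)\to\infty$. Suppose that $\sum_t\delta(t)<\infty$ and $\log(1/\delta(t))=\Theta(\log t)$. There is a constant $c_\delta$, depending only on $\delta$, such that on every instance and for all large $T$, UCB-NOM satisfies*
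$$\mathrm{Reg}(T)\le c_\delta\left(\sum_{a\notin\mathcal A^*}\Big(\frac{f(T)^2\log T}{\Delta_a}+\Delta_a\beta_f\Big)+H|\mathcal A|\log T\right).\tag{5}$$
*If $\delta$ is also non-increasing, then (5) holds for every $T\ge2$.*

When some arm is suboptimal, the last term of (5) is negligible against the first, because $f\to\infty$. This gives [HBAV, Theorem 6], with $\beta_f$ in place of $\beta_f^2$. When all arms are optimal, only the switching term $H|\mathcal A|\log T$ remains, as in the detailed form of that theorem [HBAV, Theorem D.1].

**Lemma 3.4 (Number of visits).** *Let $f$ be non-decreasing, let $\delta:\mathbb N\to(0,1]$ be arbitrary, and let $\beta\ge1$ satisfy $f(\beta)\ge D$. For every suboptimal arm $a$ and every $T\ge1$,*
$$\mathbf EN_a(T)\le\frac{130f(T)^2L(T)}{\Delta_a^2}+2\beta+8\Gamma,\qquad\text{where}\quad\Gamma=\sum_{t\ge\beta}t\,\delta(t)^{p(t)}.\tag{6}$$

*Proof.* We may assume $T\ge\beta$, since $N_a(T)\le T$. Fix an optimal arm $a^*$. Let $F_t$ be the event that $a$ or $a^*$ is misestimated at time $t$. Let $I_t$ be the indicator that the pull at time $t-1$ is the last mandatory pull of an episode of $a$. We claim that, on every trajectory,
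$$N_a(T)\le2\left(\beta+\sum_{t\ge\beta}t\,\mathbf 1_{F_t}+\frac{64f(T)^2L(T)}{\Delta_a^2}\right)+\sum_{t\le T}I_t\,w(t).\tag{7}$$

This is clear if $N_a(T)=0$. Otherwise, let $s<T$ be the start of the last episode of $a$, and put $n=\max\{1,N_a(s)\}\le s$. That episode consists of $n$ mandatory pulls and one wait, so
$$N_a(T)\le2n+\sum_{t\le T}I_t\,w(t).$$
There are three cases.

- If $s<\beta$ or $N_a(s)=0$, then $n\le\beta$.
- If $s\ge\beta$ and $F_s$ occurs, then $n\le s\le\sum_{t\ge\beta}t\,\mathbf 1_{F_t}$.
- Otherwise, $n=N_a(s)$ and neither arm is misestimated at time $s$. Since $a$ was chosen,
$$g_*\le\tilde g_{a^*}(s)\le\tilde g_a(s)\le g_a+2b_a(s).$$
The first inequality also holds if $a^*$ has never been pulled, as its index is then at least $1$. By (4), $n\le64f(T)^2L(T)/\Delta_a^2$.

This proves (7). Its right side does not involve the random time $s$, so we can take expectations term by term. Proposition 3.2 gives $\mathbf P(F_t)\le4\delta(t)^{p(t)}$ for $t\ge\beta$. For the waits,
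$$\mathbf E\sum_{t\le T}I_t\,w(t)\overset{\text{(i)}}\le C_\tau\,\mathbf EK_a(T)\overset{\text{(ii)}}\le\frac{2f(T)^2L(T)}{\Delta_a^2},$$
where (i) uses (1), the $\mathcal F_t$-measurability of $I_t$, and $\sum_{t\le T}I_t\le K_a(T)$; and (ii) uses (4), $C_\tau\le D\le f(T)^2$ and $\Delta_a\le1$. Adding up gives (6). ∎

*Proof of Theorem 3.3.* Insert (6) and $\sigma_a(T)\le2L(T)$ into (2). For every $T\ge1$,
$$\mathrm{Reg}(T)\le\sum_{a\notin\mathcal A^*}\left(\frac{130f(T)^2L(T)}{\Delta_a}+\Delta_a(2\beta+8\Gamma)\right)+3H|\mathcal A|L(T).\tag{8}$$
Take $\beta=\beta_f$. For $T\ge2$, the ratio $L(T)/\log T$ is bounded by a constant that depends only on $\delta$. It remains to control $\Gamma$.

There is $c>0$ with $\delta(t)\le t^{-c}$ for large $t$. Since $p(t)\to\infty$, the terms of $\Gamma$ are eventually at most $t^{-2}$. So $\Gamma$ is finite, and it is smaller than $f(T)^2\log T$ for large $T$. This gives (5).

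If $\delta$ is non-increasing, then $t\,\delta(t)\le\sum_i\delta(i)$. As $p(t)\ge2$ for $t\ge\beta$,
$$\Gamma\le\sum_tt\,\delta(t)^2\le\Big(\sum_t\delta(t)\Big)^2.\tag{9}$$
This bound depends only on $\delta$, and $\beta_f\ge1$. Hence (5) holds for every $T\ge2$. ∎

## 4 Regret bounds with a known bias span

Let $\mathcal M_B$ be the class of instances with $D\le B$, and run UCB-NOM with $f\equiv B$. Lemma 3.4 now applies with $\beta=1$. In both theorems below, we assume $\log(1/\delta(t))=\Theta(\log t)$ and $T\ge2$, and the implied constants depend only on $\delta$.

**Theorem 4.1 (Instance-dependent regret).** *Suppose that $\sum_tt\,\delta(t)^2<\infty$, which by (9) holds for every summable non-increasing $\delta$. On every instance of $\mathcal M_B$ with a unique optimal arm $a^*$,*
$$\mathrm{Reg}(T)=O\Big(\sum_{a\ne a^*}\frac{B^2\log T}{\Delta_a}\Big).$$

This is [HBAV, Theorem 8] for non-increasing $\delta$. That theorem does not state monotonicity, though it is presumably intended. Appendix B.3 shows that, with $f$ constant, the conclusion can fail for a summable $\delta$ that is not monotone. Theorem 3.3 needs no such condition.

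**Theorem 4.2 (Worst-case regret; [HBAV, Theorem 9]).** *If $\sum_tt\,\delta(t)<\infty$, then*
$$\sup_{M\in\mathcal M_B}\mathrm{Reg}(T)=O\Big(B\sqrt{|\mathcal A|\,T\log T}\Big).$$

Both theorems are deduced from Lemma 3.4 in Appendix B.

## 5 Conclusion

The three regret upper bounds for UCB-NOM follow from inequality (7). Hidden states enter the argument through one bias span per run, and constrained decision epochs through one expected wait per episode. Doubling makes both counts logarithmic. What remains is the usual comparison of two indices, made once for each suboptimal arm.

## Appendix A. Regret lower bound (Theorem 3.1)

As in Lai and Robbins (1985), we compare the given instance $M$ with one that has a different optimal arm.

**Regret controls the suboptimal pulls.** Consider any instance with a unique optimal arm $a^*$. Runs of $a^*$ are separated by runs of other arms, and $\sigma_b(T)\le1+\psi(N_b(T))$ for every arm $b$. Hence
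$$\sum_b\sigma_b(T)\le1+2\sum_{b\ne a^*}\big(1+\psi(N_b(T))\big).$$
For $b\ne a^*$, the sequence $\Delta_bn/2-2H\psi(n)$ is bounded below. So (2) gives a constant $C$, independent of $T$, such that
$$\mathrm{Reg}(T)\ge\frac12\sum_{b\ne a^*}\Delta_b\,\mathbf EN_b(T)-C.\tag{10}$$
By consistency, the expected number of suboptimal pulls is then $o(\sqrt T)$.

**The alternative instance.** Fix a suboptimal arm $a$ of $M$ and $\varepsilon>0$. Pick $u\in U$; the set $U$ is non-empty by (1). Add to arm $a$ a state that is absorbing under both kernels. This state pays $u$ with probability $(1-g_*)/2$, and $1$ otherwise. At each pull from an old state, the arm jumps to the new state with probability $1-e^{-\varepsilon}$, and otherwise moves as before. Call the resulting instance $M^\varepsilon$.

The modified arm is unichain with gain at least $(1+g_*)/2>g_*$, so it is the unique optimal arm of $M^\varepsilon$. For finite unichain arms, (1) holds with some constant exactly when each arm has a recurrent state that pays a reward in $U$ with positive probability. The construction preserves this property, so $M^\varepsilon\in\mathcal M$.

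**The coupling.** Run the algorithm on $M$, and use independent coins to decide which pulls of $a$ would trigger the jump. Let the trajectory on $M^\varepsilon$ copy the one on $M$ until the first jump. Given the trajectory on $M$, the probability that no pull before time $T$ triggers a jump is $e^{-\varepsilon N_a(T)}$.

Write $m=\mathbf EN_a(T)$, and write $\mathbf E^\varepsilon$ for expectation in $M^\varepsilon$. Then
$$\mathbf E^\varepsilon[T-1-N_a(T)]\overset{\text{(i)}}\ge\mathbf E\Big[e^{-\varepsilon N_a(T)}\big(T-1-N_a(T)\big)\Big]\overset{\text{(ii)}}\ge e^{-\varepsilon m}(T-1-m),$$
where (i) keeps only the trajectories without a jump; and (ii) is Jensen's inequality for $x\mapsto e^{-\varepsilon x}(T-1-x)$, which is convex on $[0,T-1]$.

The left side counts the suboptimal pulls in $M^\varepsilon$, so it is $o(\sqrt T)$. Likewise $m=o(\sqrt T)$. Hence $e^{\varepsilon m}\ge\sqrt T$ for large $T$, that is, $m\ge\log T/(2\varepsilon)$. As $\varepsilon$ is arbitrary, $m/\log T\to\infty$, and (10) concludes the proof. ∎

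## Appendix B. Regret upper bounds with a known span (Theorems 4.1 and 4.2)

Under the hypotheses of either theorem, $\Gamma\le\sum_tt\,\delta(t)^2<\infty$ and $L(T)=O(\log T)$, with constants that depend only on $\delta$.

### B.1 Proof of Theorem 4.1

Apply (8) with $f\equiv B$ and $\beta=1$. The last term is absorbed by the first, because
$$H|\mathcal A|\le2B(|\mathcal A|-1)\le2\sum_{a\ne a^*}B^2/\Delta_a.$$
The terms $\Delta_a(2+8\Gamma)$ are absorbed too, because $\Delta_a\le1\le B$. ∎

### B.2 Proof of Theorem 4.2

By (6), $\Delta_a^2\,\mathbf EN_a(T)=O(B^2\log T)$ for every arm. The Cauchy–Schwarz inequality gives
$$\sum_a\Delta_a\mathbf EN_a(T)\le\Big(T\sum_a\Delta_a^2\,\mathbf EN_a(T)\Big)^{1/2}=O\Big(B\sqrt{|\mathcal A|\,T\log T}\Big).$$
Moreover, $\sum_a\sigma_a(T)\le\min\{T,\,2|\mathcal A|L(T)\}\le\sqrt{2|\mathcal A|\,T\,L(T)}$. Insert both bounds into (2) and use $H\le B$. ∎

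### B.3 Summability alone is not enough in Theorem 4.1

Take $U=[0,1]$, $f\equiv2$ and two single-state arms. Arm 1 pays Bernoulli$(1/2)$ rewards, and arm 2 always pays $1/4$. Every episode starts in the set
$$Q=\big\{1+x+y:\ x,y\in\{0,1,2,4,8,\dots\}\big\},$$
which has $O(\log^2T)$ elements up to $T$. Put $\delta(t)=t^{-c}$ on $Q$, with $c=10^{-3}$, and $\delta(t)=t^{-2}$ elsewhere. Then $\delta$ is summable and $\log(1/\delta(t))=\Theta(\log t)$.

For large $T$, choose a power of two $n$ between $\frac14\log_2T$ and $\frac12\log_2T$. With probability $2^{-n}\ge T^{-1/2}$, the first $n$ rewards of arm 1 are all zero. On this event, at any episode start $t\le T$ with $N_1(t)=n$, the index of arm 1 is at most
$$2\sqrt{\frac{\log(1+n)+c\log T}{n}}+\frac6{\sqrt n}\le4\sqrt c+o(1)<\frac14.$$
The index of arm 2 is always at least $1/4$, so $N_1(T)\le n$ on this event. Therefore $\mathrm{Reg}(T)\ge\frac14(T-1-n)\,T^{-1/2}$, and this lower bound has order $\sqrt T$.
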